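# Tracking Recurring Experts Almost as Well as Bayes, for All Fading Mixing Schemes at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line prediction when the best of $n$ experts changes over time and earlier experts return. Bousquet and Warmuth bound the loss of their Mixing Algorithm in terms of one comparator sequence and one mixing scheme, fixed in advance. Their algorithm approximates a Bayesian predictor that has a stronger guarantee but no known efficient implementation. We give an algorithm whose log loss on every sequence of $T$ trials exceeds that of the exact Bayesian predictor by at most $3\ln\ln(nT)+O(1)$ per section, with sections counted under the posterior. This holds simultaneously for all *fading* schemes, those in which the coefficient of a past trial never increases. The algorithm takes amortized time $O(n)$ per trial, and its bound extends to all mixable losses. We also show that every algorithm with such a guarantee pays $\ln\ln T-O(1)$ per section, and that no choice of scheme gives the Mixing Algorithm our bound.

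**Keywords:** On-line learning, long-term memory, mixing schemes, Bayesian prediction.

## 1. Introduction

In prediction with expert advice, a master algorithm sees the predictions of $n$ experts in each of $T$ trials, predicts, and then learns the outcome. Herbster and Warmuth (1998) compare the master to a sequence of experts with $k$ shifts, and hence $k+1$ sections. Freund asked what can be gained when the sections use a pool of only $m$ experts. Counting the comparators gives an inefficient master whose additional loss is about
$$m\ln\frac nm+k\ln\frac Tk+k\ln m, \tag{1}$$
times a constant that depends on the loss function.

Bousquet and Warmuth (2002) gave the first efficient solution. In trial $t$ their Mixing Algorithm gives the posterior of each earlier trial $q$ a coefficient $\beta_t(q)$. Their main result, Theorem 7, charges trial $t$ the amount $\ln(1/\beta_t(q))$, where $q$ is the last trial that used the same comparator. Suitable coefficients give roughly (1) with the middle term doubled. Koolen, Adamskiy and Warmuth (2012) derived the update from a prior on specialists and sharpened the bound. The best published bound we know for an efficient algorithm is due to Robinson and Herbster (2021), who remove the second charge for the first use of each expert. Related work treats sparse sequences of convex combinations (Cesa-Bianchi et al., 2012), stochastic losses and bandits (Zheng et al., 2019), and computational lower bounds for continuous decision sets (Assos et al., 2026).

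A mixing scheme also defines a stronger benchmark than any of these bounds. Appendix A of Bousquet and Warmuth describes a prior in which trial $t$ copies the expert of trial $q$ with probability $\beta_t(q)$. The Bayesian predictor for this prior improves on their Theorem 7 in two ways. It collects the coefficients of *all* earlier trials with the right expert, and it collects the probability of *all* comparators that fit the data. Its additional loss can therefore be far below (1). Bousquet and Warmuth left open how to compute this predictor efficiently. They also asked whether the parameters of a scheme can be tuned on-line.

We show that a single efficient algorithm nearly matches this predictor on every data sequence. It needs no scheme as input, and competes with the best fading scheme in hindsight. The coefficient of the Bayesian loss in our bound is one, and the overhead per section is doubly logarithmic. For $n\le T^{O(1)}$ the overhead is asymptotically within a factor of three of the best possible, even among inefficient algorithms. Bound (1), plus the same overhead, is a special case.

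The proof rests on the *lag* of a trial, which is the time since its comparator was last used. Lags are the basis of the interval code of Elias (1987). We show that the sum of their logarithms, suitably normalized, is below the code length of every fading prior. We then design an algorithm that competes with the entire mixture defined by this lag code.

The algorithm borrows several ideas. Weight that does not take part in a prediction keeps its value, as for specialists (Freund et al., 1997; Koolen et al., 2012). Only part of an expert's weight is exposed to its loss, as in Soft-Bayes (Orseau et al., 2017). Weight is set aside when the expert's relative performance has moved by a given amount, which follows the trading strategies of Koolen and de Rooij (2010) and Koolen and Vovk (2012).

Section 2 defines the benchmark and Section 3 gives the algorithm. Section 4 proves the bounds. Section 5 contains two lower bounds, and Section 6 lists open problems.

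## 2. Preliminaries

In trial $t$ the master receives $x_t\in[0,1]^n$, predicts $\hat y_t$, and sees $y_t$. Expert $i$ has loss $L_{t,i}=L(y_t,x_{t,i})\in[0,\infty]$, and $L_t$ is the vector of these losses. The total loss of the master $A$ is $L_{1..T,A}$. We write $\mathcal P_n$ for the probability simplex, $H$ for entropy and $\Delta$ for relative entropy.

**Definition 1** (Vovk, 1998) *A loss $L$ and a prediction function* pred *are $(c,1/c)$-realizable if, for all $v\in\mathcal P_n$, $x$ and $y$,*
$$L(y,\mathrm{pred}(v,x))\le -c\ln\sum_i v_i e^{-L(y,x_i)/c}.$$

We assume this throughout, as Bousquet and Warmuth do. For the log loss on binary outcomes it holds with equality, with $c=1$ and $\mathrm{pred}(v,x)=v\cdot x$. We also assume that in each trial some expert has finite loss, since otherwise our upper bounds are trivial.

An *assignment* $z$ is a partition of $\{1,\dots,T\}$ into $m=m(z)$ non-empty *classes*, together with an expert for each class. Different classes may have the same expert. Let $z_t$ be the expert of trial $t$, and let $L(z)=\sum_tL_{t,z_t}$. A *section* is a maximal run of consecutive trials in one class. Let $S=S(z)$ be the set of first trials of sections, and let $K=K(z)=|S|$.

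The *lag* of trial $t$ is $d_t=t-q$, where $q$ is the last earlier trial in its class, or $q=0$ if there is none. Thus $d_t=1$ for $t\notin S$. The *lag code length* of $z$ is
$$\Lambda(z)=m\ln\frac nm+\sum_{t=1}^T\ln d_t .$$

A *mixing scheme* $\beta$ gives, for each $t$, a distribution $\beta_t$ on $\{0,\dots,t-1\}$. A sequence $u_1,\dots,u_T\in\mathcal P_n$ with distinct values $\tilde u_1,\dots,\tilde u_m$ partitions the trials by value, and so has lags. Theorem 7 of Bousquet and Warmuth (2002) bounds the loss of the Mixing Algorithm by
$$\sum_{t=1}^TL_t\cdot u_t+c\sum_{j=1}^m\Delta(\tilde u_j,\tfrac1n\mathbf 1)+c\sum_{t=1}^T\ln\frac1{\beta_t(t-d_t)} . \tag{2}$$
As in their Corollaries 8 and 9, we have dropped non-positive terms that involve the algorithm's own weights.

The scheme defines a prior $P_\beta$ on assignments. Trial $t$ draws $q$ from $\beta_t$ and joins the class of $q$. If $q=0$, it opens a new class with a uniformly random expert. Hence
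$$P_\beta(z)=n^{-m}\prod_{t=1}^Tp_t,\qquad 
p_t=\begin{cases}\beta_t(0)&\text{if $t$ opens a class,}\\ \sum_{q<t,\ q\text{ in the class of }t}\beta_t(q)&\text{otherwise.}\end{cases} \tag{3}$$
Our benchmark is the *Bayesian loss*
$$L^\beta=-c\ln\sum_zP_\beta(z)e^{-L(z)/c}.$$
For the log loss, this is exactly the loss of the Bayesian predictor. In general it is the standard upper bound on the loss of Vovk's Aggregating Algorithm, run on all assignments with prior $P_\beta$. When $L^\beta$ is finite, the posterior $\rho_\beta(z)\propto P_\beta(z)e^{-L(z)/c}$ satisfies
$$L^\beta=\mathbb E_{\rho_\beta}L(z)+c\,\Delta(\rho_\beta,P_\beta). \tag{4}$$

**Definition 2** *Let $\Gamma\ge1$. A scheme is $\Gamma$-fading if $\beta_t(q)\le\Gamma\beta_s(q)$ whenever $0\le q<s\le t$. It is fading if this holds with $\Gamma=1$.*

In the prior (3) we also allow $\beta_t$ to depend on the partition of the earlier trials. The condition must then hold along every partition.

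For $\alpha\le1/2$, all schemes in Table 1 of Bousquet and Warmuth are fading, as is the geometric scheme of Robinson and Herbster. So are the Chinese restaurant process and its sequential distance dependent versions with a non-increasing decay in $t-q$ (Blei and Frazier, 2011). The prior behind (1) is also covered, when the pool of size $M$ is drawn with replacement. It puts $1-\alpha$ on the previous trial, $\alpha/(M-1)$ on the last trial of every other class, and the rest on $0$.

Fix $0<\epsilon\le1/2$, and put $\theta=1-\epsilon$ and $\phi(R)=\epsilon+\theta R$.

**Lemma 3** *For all $R\ge0$ we have $\phi(R)\ge R^\theta$. If $1/e<R<e$, then $\phi(R)\le2R^\theta$. Otherwise $\phi(R)-R^\theta\ge\epsilon/(4e)$.*

**Proof** The function $\psi(R)=\phi(R)-R^\theta$ is convex, and $\psi(1)=\psi'(1)=0$. This gives the first claim. The ratio $\phi(R)/R^\theta=\epsilon R^{-\theta}+\theta R^\epsilon$ is at most $\sqrt e$ on $[1,e]$ and at most $(e+1)/2$ on $[1/e,1]$. This gives the second. By convexity it suffices to check the third at $R=e^x$ with $x=\pm1$. Since $\exp''\ge1/e$ on $[-1,1]$,
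$$\epsilon e^0+\theta e^x-e^{\theta x}\ge\frac{\epsilon\theta}{2e}\ge\frac\epsilon{4e}.\qquad\blacksquare$$

## 3. The Algorithm

The algorithm (Figure 1) is easiest to read in terms of investment. Expert $i$ has a price $R_{t,i}$, which measures its recent performance relative to the master. The master holds $h_{t,i}$ shares of this expert. A share consists of $\epsilon$ in cash and a stake $\theta R_{t,i}$, so it is worth $\phi(R_{t,i})$. The weights used for prediction are proportional to the stakes.

When the price $R$ leaves $(1/e,e)$, the expert is *rebalanced*. Each share is exchanged for $R^\theta$ new shares at price one. By Lemma 3 this leaves a surplus, whether the price rose or fell. The surplus is deposited in memory, and past deposits are slowly mixed back in to buy shares.

---

**Parameter:** $0<\epsilon\le1/2$.

**Initialization:** $D_{0,i}=1/n$, $h'_{0,i}=0$ and $R_{1,i}=1$ for all $i$.

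**For** $t=1,2,\dots$, and for all $i$:

- **Mixing Update:**
$$h_{t,i}=h'_{t-1,i}+\frac1{\phi(R_{t,i})}\sum_{q=0}^{t-1}g(t,q)D_{q,i}.$$
- **Prediction:** Predict $\mathrm{pred}(v_t,x_t)$, where $v_{t,i}=h_{t,i}R_{t,i}/\sum_jh_{t,j}R_{t,j}$.
- **Loss Update:**
$$r_{t,i}=\frac{e^{-L_{t,i}/c}}{\sum_jv_{t,j}e^{-L_{t,j}/c}},\qquad \tilde R_{t,i}=R_{t,i}\,r_{t,i}.$$
- **Deposit Update:** If $1/e<\tilde R_{t,i}<e$, set $R_{t+1,i}=\tilde R_{t,i}$, $h'_{t,i}=h_{t,i}$ and $D_{t,i}=0$. Otherwise rebalance:
$$R_{t+1,i}=1,\qquad h'_{t,i}=h_{t,i}\tilde R_{t,i}^\theta,\qquad D_{t,i}=h_{t,i}\bigl(\phi(\tilde R_{t,i})-\tilde R_{t,i}^\theta\bigr).$$

**Figure 1:** The Deposit Algorithm.

---

The fraction of deposit $q$ that is spent in trial $t$ is
$$g(t,q)=\sum_{\ell\ge0}g_\ell\,\mathbf 1\bigl[\lfloor t/2^\ell\rfloor-\lfloor q/2^\ell\rfloor\le1\bigr],\qquad g_\ell=\frac{2^{-\ell-2}}{(\ell+1)(\ell+2)} .$$
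Since $g(t,0)>0$, all weights are positive. Appendix A shows that $T$ trials take $O(nT)$ operations and $O(n\log T)$ space. The analysis uses only the following properties of $g$.

**Lemma 4** *Let $f(d)=1/(48\,d\ln^2(ed))$. Then $\sum_{t>q}g(t,q)\le1/2$ and $g(t,q)\ge f(t-q)$. In particular, $\sum_{d\ge1}f(d)\le1/2$.*

**Proof** The indicator of level $\ell$ equals one for at most $2^{\ell+1}$ values $t>q$, and $\sum_\ell 2^{\ell+1}g_\ell=1/2$. For $d=t-q$, the indicator of level $\ell=\lceil\log_2d\rceil$ equals one. This level has $2^\ell\le2d$ and $\ell\le1+2\ln d$, so $(\ell+1)(\ell+2)\le6\ln^2(ed)$. ∎

## 4. Analysis of the Algorithm

Fix a sequence of $T$ trials, let $A$ be the Deposit Algorithm, and put $\kappa=\epsilon/64$. By Definition 1, every assignment satisfies
$$L_{1..T,A}-L(z)\le c\sum_{t=1}^T\ln r_{t,z_t}. \tag{5}$$
We first study each expert separately. We then sum over all assignments, and only at the end introduce the mixing scheme.

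### 4.1 Following a Single Expert

The number $U_{t,i}$ below is the value, in hindsight, of following expert $i$ in trial $t$. It covers the option (a) of continuing with the expert, and the option (b) of leaving it and returning at any later time. Part (c) limits the total value of starting new classes.

**Lemma 5** *There are numbers $U_{t,i}\ge0$, for $1\le t\le T+1$, such that $U_{T+1,i}\ge1$ and*

*(a) $r_{t,i}^\theta U_{t+1,i}\le U_{t,i}$ for $1\le t\le T$;*

*(b) $\kappa\bigl(1+\sum_{t=q+2}^Tf(t-q)U_{t,i}\bigr)\le U_{q+1,i}$ for $1\le q<T$;*

*(c) $\frac1n\sum_{i=1}^n\sum_{t=1}^Tf(t)U_{t,i}\le1$.*

**Proof** We omit the index $i$ where possible. Let $b_q=1-\sum_{t=q+1}^Tg(t,q)\ge1/2$. Working backwards in time, define the final value $X_t$ of a share and the final value $Y_q$ of a unit deposit:
$$X_{T+1}=\phi(R_{T+1}),\qquad Y_q=b_q+\sum_{t=q+1}^Tg(t,q)\frac{X_t}{\phi(R_t)},$$
$$X_t=\begin{cases}\tilde R_t^\theta X_{t+1}+\bigl(\phi(\tilde R_t)-\tilde R_t^\theta\bigr)Y_t&\text{if the expert is rebalanced in trial $t$,}\\ X_{t+1}&\text{otherwise.}\end{cases}$$
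Put $U_t=X_t/R_t^\theta$. All these numbers are non-negative, and $U_{T+1}\ge1$ by Lemma 3. Since $1/e<R_t<e$ always holds, Lemmas 3 and 4 give
$$2Y_q\ge1+\sum_{t=q+1}^Tf(t-q)U_t\qquad(0\le q\le T). \tag{6}$$

(a) Without rebalancing, $X_t=X_{t+1}$ and $R_{t+1}=R_tr_t$, so (a) is an equality. With rebalancing, $U_{t+1}=X_{t+1}$ and $X_t\ge(R_tr_t)^\theta X_{t+1}$.

(b) Suppose first that the expert is rebalanced after trial $q$, and let $s\ge q+1$ be the first such trial. By Lemma 3,
$$X_{q+1}=\dots=X_s\ge\frac\epsilon{4e}Y_s .$$
For $q+2\le t\le s$ we have $U_t\le eX_{q+1}$. For $t>s$ we use $f(t-q)\le f(t-s)$ and apply (6) to $Y_s$. Hence
$$1+\sum_{t=q+2}^Tf(t-q)U_t\le\frac e2X_{q+1}+2Y_s\le\Bigl(\frac e2+\frac{8e}\epsilon\Bigr)X_{q+1}.$$
If there is no such $s$, then $X_{q+1}=\dots=X_{T+1}\ge1/e$. The left side is then at most $(e+e/2)X_{q+1}$, so the same final bound holds. Now use $X_{q+1}\le eU_{q+1}$ and $e^2(1/2+8/\epsilon)\le64/\epsilon$.

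(c) The total wealth after trial $t$ is
$$W_t=\sum_i\Bigl[h'_{t,i}\phi(R_{t+1,i})+\sum_{q=0}^tD_{q,i}\Bigl(1-\sum_{s=q+1}^tg(s,q)\Bigr)\Bigr].$$
In both cases of the Deposit Update, $h'_t\phi(R_{t+1})+D_t=h_t\phi(\tilde R_t)$. Since $\sum_iv_{t,i}r_{t,i}=1$, we have
$$\sum_ih_{t,i}\phi(\tilde R_{t,i})=\sum_ih_{t,i}\phi(R_{t,i}).$$
The Mixing Update gives $h_t\phi(R_t)=h'_{t-1}\phi(R_t)+\sum_{q<t}g(t,q)D_q$. These three identities show that $W_t=W_{t-1}$, so $W_T=W_0=1$.

Next, for each expert, $h_tX_t=h'_tX_{t+1}+D_tY_t$. Summing over $t$ gives
$$h'_TX_{T+1}+\sum_{t=1}^TD_tY_t=\sum_{t=1}^T(h_t-h'_{t-1})X_t=\sum_{q=0}^TD_q(Y_q-b_q),$$
where the last step uses the Mixing Update and the definition of $Y_q$. Thus $D_0Y_0=h'_T\phi(R_{T+1})+\sum_{q=0}^TD_qb_q$. Summing over the experts yields $\frac1n\sum_iY_{0,i}=W_T=1$. Part (c) now follows from (6) with $q=0$. ∎

### 4.2 Comparison to a Distribution over Assignments

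The next lemma bounds a sum over all assignments. Parts (a) and (b) of Lemma 5 use the same budget, once for staying and once for leaving. This is enough because a class can be left only when another is entered.

**Lemma 6** *For every $\mu>0$ we have $\sum_z\omega_\mu(z)\le e^\mu$, where*
$$\omega_\mu(z)=\Bigl(\frac\mu n\Bigr)^{m}\kappa^{K-1}\prod_{t\in S}f(d_t)\prod_{t}r_{t,z_t}^\theta .$$

**Proof** Define $\omega_\mu$ by the same formula for assignments of an initial run of trials. Put
$$V_i(q,t)=1+\sum_{s=t}^Tf(s-q)U_{s,i},\qquad \nu_t=\frac{f(t)}n\sum_iU_{t,i}.$$
Consider an assignment $z$ of $\{1,\dots,t\}$. Call a class *idle* if it does not contain $t$. Let $q_C$ be the last trial of a class $C$, and let $i_C$ be its expert. Define
$$\Phi_t(z)=\omega_\mu(z)\,U_{t+1,z_t}\prod_{C\text{ idle}}V_{i_C}(q_C,t+1).$$
We claim that, for $t<T$,
$$\sum_{z'\text{ extends }z}\Phi_{t+1}(z')\le(1+\mu\nu_{t+1})\,\Phi_t(z). \tag{7}$$

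For each idle class of $z$, write $V_C=V_{i_C}(q_C,t+2)$ and $a_C=f(t+1-q_C)U_{t+1,i_C}$. Then $V_{i_C}(q_C,t+1)=V_C+a_C$. Let $J=\omega_\mu(z)U_{t+1,z_t}\prod_{C\text{ idle}}V_C$. There are three kinds of extension.

- Trial $t+1$ stays in the class of $t$. By (a), $\Phi_{t+1}(z')\le J$.
- It joins an idle class $C$. The class of $t$ becomes idle and contributes $\kappa V_{z_t}(t,t+2)$, which is at most $U_{t+1,z_t}$ by (b). The class $C$ contributes $f(t+1-q_C)r_{t+1,i_C}^\theta U_{t+2,i_C}$, which is at most $a_C$ by (a). So $\Phi_{t+1}(z')\le Ja_C/V_C$.
- It opens a class with expert $j$. The same two inequalities give $\Phi_{t+1}(z')\le J\frac\mu nf(t+1)U_{t+1,j}$. The sum of these bounds over $j$ is $J\mu\nu_{t+1}$.

The left side of (7) is therefore at most
$$J\Bigl(1+\mu\nu_{t+1}+\sum_C\frac{a_C}{V_C}\Bigr)\le J(1+\mu\nu_{t+1})\prod_C\Bigl(1+\frac{a_C}{V_C}\Bigr),$$
which is the right side of (7).

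By (a), $\sum_z\Phi_1(z)\le\mu\nu_1$. Also $\Phi_T(z)\ge\omega_\mu(z)$. Hence $\sum_z\omega_\mu(z)\le\prod_t(1+\mu\nu_t)$, and this is at most $e^\mu$ by (c). ∎

From now on we fix
$$\lambda\ge10+\ln(nT),\qquad \epsilon=1/\lambda,\qquad \xi=3\ln\lambda+12 .$$
Thus the only tuning needed is an upper bound on $\ln T$.

**Lemma 7** *For every distribution $\rho$ on assignments,*
$$L_{1..T,A}\le\mathbb E_\rho L(z)+c\bigl(\mathbb E_\rho\Lambda(z)-H(\rho)+\xi\,\mathbb E_\rho K(z)\bigr).$$

**Proof** Apply Lemma 6 with $\mu=m$ and keep only the assignments with $m$ classes. Multiply by $(2e)^{-m}$ and sum over $m\ge1$. This gives
$$\sum_z(2e)^{-m(z)}\omega_{m(z)}(z)\le1 .$$
Let $\xi_0=3\ln\lambda+10$. We have $m\le K$, $\kappa=1/(64\lambda)$, $f(d_t)\ge1/(48\lambda^2d_t)$ and $2e\cdot64\cdot48<e^{10}$. Together with (5), these imply
$$\sum_z\exp\Bigl(\frac\theta c\bigl(L_{1..T,A}-L(z)\bigr)-\Lambda(z)-\xi_0K(z)\Bigr)\le1 .$$
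By Jensen's inequality, $\mathbb E_\rho F+H(\rho)\le\ln\sum_ze^{F(z)}$ for every function $F$. Therefore
$$L_{1..T,A}-\mathbb E_\rho L\le\frac c\theta Z=cZ+\frac{cZ}{\lambda-1},\qquad\text{where } Z=\mathbb E_\rho[\Lambda+\xi_0K]-H(\rho).$$
Finally, $\Lambda\le K\ln(nT)$ and $\lambda\ge10$, so
$$Z\le(\lambda+3\ln\lambda)\,\mathbb E_\rho K\le2(\lambda-1)\,\mathbb E_\rho K.$$
Substituting this in the term $cZ/(\lambda-1)$ proves the lemma. ∎

### 4.3 Comparison to the Bayesian Predictor

A fading prior can make a return likely only by making it at least as likely throughout the preceding absence. It loses that probability in every trial of the absence. The next lemma makes this precise.

**Lemma 8** *If $\beta$ is $\Gamma$-fading, then every assignment satisfies*
$$\Lambda(z)\le\ln\frac1{P_\beta(z)}+K(z)\ln\Gamma .$$

**Proof** We may assume $P_\beta(z)>0$. Let $F\subseteq S$ be the set of the $m$ trials that open a class, and let $\sigma=\sum_{t=1}^T\beta_t(0)$. All coefficients are evaluated along $z$. Using $\ln(1/p_t)\ge1-p_t$ for $t\notin S$, we get
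$$\sum_{t=1}^T\ln\frac1{p_t}\ge\sum_{t\in S}\Bigl(\ln\frac1{p_t}-1+p_t\Bigr)+\sum_{s=1}^T(1-p_s). \tag{8}$$

Here $1-p_s$ is the total probability of the options not taken in trial $s$. Let $t\in S\setminus F$ be a return to a class $C$. In each of the preceding $d_t-1$ trials, joining $C$ was an option not taken. The class gained no members in those trials, so by Definition 2 this option had probability at least $p_t/\Gamma$. Different returns give different pairs of a trial and a class. Opening a class is an option not taken in every trial outside $F$. Hence
$$\sum_{s=1}^T(1-p_s)\ge\sum_{t\in S\setminus F}\frac{(d_t-1)p_t}\Gamma+\sigma-\sum_{t\in F}p_t .$$
As $\Gamma\ge1$, the right side of (8) is at least
$$\sum_{t\in S\setminus F}\Bigl(\ln\frac1{p_t}-1+\frac{d_tp_t}\Gamma\Bigr)+\sum_{t\in F}\ln\frac1{p_t}+\sigma-m .$$

Since $x-1\ge\ln x$, each term of the first sum is at least $\ln(d_t/\Gamma)$. For $t\in F$ we have $d_t=t$ and $\sigma\ge tp_t/\Gamma$, so $\ln(1/p_t)\ge\ln(d_t/\Gamma)-\ln\sigma$. Finally, $\sigma-m-m\ln\sigma\ge-m\ln m$. Altogether,
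$$\sum_t\ln\frac1{p_t}\ge\sum_t\ln d_t-m\ln m-K\ln\Gamma .$$
Adding $m\ln n$ to both sides completes the proof. ∎

We can now state the main result. The algorithm does not depend on $\beta$ or $\rho$, so both may be chosen after the data are seen.

**Theorem 9** *Let $\lambda\ge10+\ln(nT)$ and $\xi=3\ln\lambda+12$, and let $A$ be the Deposit Algorithm with $\epsilon=1/\lambda$. For every sequence of $T$ trials, every $\Gamma$-fading scheme $\beta$ and every distribution $\rho$ on assignments,*
$$L_{1..T,A}\le\mathbb E_\rho L(z)+c\,\Delta(\rho,P_\beta)+c\,(\xi+\ln\Gamma)\,\mathbb E_\rho K(z).$$
*In particular, for every fading scheme with $L^\beta<\infty$,*
$$L_{1..T,A}\le L^\beta+c\,\xi\,\bar K_\beta, \tag{9}$$
*where $\bar K_\beta$ is the expected number of sections under the posterior $\rho_\beta$.*

**Proof** Insert Lemma 8 into Lemma 7, and use $\Delta(\rho,P_\beta)=\mathbb E_\rho\ln(1/P_\beta(z))-H(\rho)$. For (9), take $\rho=\rho_\beta$ and apply (4). ∎

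**Bound for a Pool of Convex Combinations.** The following case can be compared term by term with (2).

**Corollary 10** *For every sequence $u_1,\dots,u_T$ with $k$ shifts and distinct values $\tilde u_1,\dots,\tilde u_m$,*
$$L_{1..T,A}\le\sum_{t=1}^TL_t\cdot u_t+c\sum_{j=1}^m\Delta(\tilde u_j,\tfrac1n\mathbf 1)+c\Bigl(\sum_{t=1}^T\ln d_t-m\ln m\Bigr)+c(k+1)\xi .$$
*Moreover, every fading scheme satisfies*
$$\sum_t\ln d_t-m\ln m\;\le\;\sum_t\ln\frac1{p_t}\;\le\;\sum_t\ln\frac1{\beta_t(t-d_t)} .$$

**Proof** Keep the partition of the trials by value, and draw the expert of class $j$ from $\tilde u_j$, independently for each $j$. Then $\mathbb E_\rho L=\sum_tL_t\cdot u_t$ and $m\ln n-H(\rho)=\sum_j\Delta(\tilde u_j,\frac1n\mathbf 1)$. Lemma 7 gives the first claim. The second follows from Lemma 8 and (3). ∎

Up to the overhead, we obtain (2) with the coefficients $\beta_t(q)=1/(t-q)$. No mixing scheme has these coefficients, since the previous trial alone receives coefficient one.

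**Bound without a Pool.** The comparison vectors need not repeat. It is enough that they resemble one another.

**Corollary 11** *Split the trials into $N$ intervals, and let $u_t=u^{(s)}\in\mathcal P_n$ on interval $s$. Put $\bar u=\frac1N\sum_su^{(s)}$ and $\hat m=\sum_i\min\{1,N\bar u_i\}$. Then*
$$L_{1..T,A}\le\sum_{t=1}^TL_t\cdot u_t+c\Bigl(\hat m\ln n+\sum_{s=1}^N\Delta(u^{(s)},\bar u)+N\ln\frac TN+N\xi\Bigr).$$

**Proof** Draw the expert of interval $s$ from $u^{(s)}$, independently for each $s$, and group trials with the same expert into a class. Then $H(\rho)=\sum_sH(u^{(s)})$, $K\le N$ and $\mathbb E\,m\le\hat m$.

Suppose expert $i$ is drawn $N_i$ times. The lags at the starts of its intervals sum to at most $T$, and its other lags equal one. Two uses of concavity give
$$\mathbb E\sum_t\ln d_t\le\sum_i\mathbb E\Bigl[N_i\ln\frac T{N_i}\Bigr]\le N\ln\frac TN+NH(\bar u).$$
Now apply Lemma 7, using $NH(\bar u)-\sum_sH(u^{(s)})=\sum_s\Delta(u^{(s)},\bar u)$. ∎

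### 4.4 Relating the Bounds to the Number of Comparators

The lags of one class sum to at most $T$, and only the $k$ shifts can have lags above one. Hence $\sum_t\ln d_t\le k\ln(mT/k)$. For a pool of single experts, Corollary 10 therefore bounds the additional loss by $c$ times
$$m\ln\frac nm+k\ln\frac Tk+k\ln m+(k+1)\xi .$$
This is (1) plus the overhead. The corresponding bound of Robinson and Herbster (2021), with parameters tuned to $k$, $m$ and $T$, is
$$m\ln n+k\ln\frac Tk+(k-m+1)\ln\frac{(m-1)T}{k-m+1}+O(k).$$
For $k\gg m$, we replace about $k\ln(T/k)$ by $O(k\ln\ln(nT))$.

Our bounds can also be much smaller than (1). Split $T=(k+1)B$ trials into blocks of length $B$. Experts 1 and 2 have zero loss, except that in the last trial of each block one of them, alternately, has infinite loss. All other experts always have infinite loss. Every comparator of finite loss has at least $k$ shifts, so counting gives a bound of at least $ck\ln B$.

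Now let $\rho$ alternate between the two experts, with the $j$-th shift placed uniformly and independently in block $j+1$. These assignments have zero loss and lags at most $2B$, and $H(\rho)=k\ln B$. Lemma 7 gives
$$L_{1..T,A}\le c\bigl(2\ln n+k\ln2+(k+1)\xi\bigr).$$
The term $k\ln B$ has cancelled, because the data do not determine where the boundaries lie.

The constant in $\xi$ is large, so the earlier bounds can be smaller when $T/k$ is moderate. One can treat the Deposit Algorithm and any earlier algorithm as two experts and combine them with exponential weights. This gives the smaller of their losses plus $c\ln2$.

## 5. Additional Observations

Both results in this section concern the log loss on binary outcomes, so $c=1$.

### 5.1 The Overhead Is Necessary

**Theorem 12** *Let $n$ be even and $\xi'\ge0$. Suppose an on-line algorithm has loss at most $L^\beta+\xi'\bar K_\beta$ for all sequences of $T$ trials and all fading schemes with $L^\beta<\infty$. Then $\xi'\ge\ln\ln T-O(1)$. The same conclusion holds if its loss is always at most (2) plus $\xi'(k+1)$, for all fading schemes.*

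**Proof** Half of the experts always predict 0 and half always predict 1. Let $N=\lfloor\sqrt T\rfloor$ and $k=N-1$. For $\ell_1,\dots,\ell_k\in\{2,\dots,N\}$, consider the outcome sequence that starts with 0 and has $k+1$ alternating runs, the first $k$ of which have these lengths. Let $\tau_s=\ell_1+\dots+\ell_s$, with $\tau_0=0$.

Define a scheme as follows. If trial $t-1$ lies in run $s\le k$, put $\beta_t(\tau_{s-1})=1/\ell_s$ and $\beta_t(t-1)=1-1/\ell_s$. In all other cases put $\beta_t(t-1)=1$. This scheme is fading, because $1-1/\ell_{s-1}\ge1/2\ge1/\ell_s$.

Take the comparator that alternates between the uniform distributions on the two halves of the experts. It has zero loss. Since $(1-1/\ell)^{\ell-1}\ge1/e$, both (2) and $L^\beta$ are at most $\ln4+\sum_s\ln(e\ell_s)$.

Under the posterior, extra sections can occur only in the first run. There, each of $\ell_1-1$ trials opens a class with probability $1/(2\ell_1-1)$. So $\bar K_\beta\le k+2$.

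Under either hypothesis, the algorithm therefore gives this outcome sequence probability at least $\frac14e^{-\xi'(k+2)}\prod_s(e\ell_s)^{-1}$. Different choices of lengths give different sequences, so
$$1\ge\frac14e^{-\xi'(k+2)}\Bigl(\frac1e\sum_{\ell=2}^N\frac1\ell\Bigr)^k .$$
The sum is $\frac12\ln T-O(1)$. Taking logarithms proves the theorem. ∎

### 5.2 A Different Update Is Necessary

The Mixing Algorithm predicts with $v_t=\sum_{q<t}\beta_t(q)v^m_q$, where $v_0^m$ is uniform and $v^m_{q,i}\propto v_{q,i}e^{-L_{q,i}}$ is the posterior of trial $q$. Neither a sharper analysis nor a better scheme can give it the bound of Corollary 10.

**Theorem 13** *Let $n=2B$ and $T=B^2$. Let $z$ start with expert 1 and switch between experts 1 and 2 independently with probability $1/B$ after each trial. For every scheme fixed in advance, fading or not, there are data depending on $z$ on which the Mixing Algorithm has expected additional loss at least $(2-o(1))B\ln B$ over $z$, as $B\to\infty$.*

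The proof is in Appendix B. By Section 4.4 and concavity in $k$, the Deposit Algorithm with $\lambda=10+\ln(nT)$ has expected additional loss at most $(1+o(1))B\ln B$ on the same data.

## 6. Conclusion

Mixing past deposits gives one linear-time algorithm that competes with the exact Bayesian predictor of every fading scheme. Its overhead per section has the optimal order when $n$ is polynomial in $T$.

Three questions remain open here. The first is the best coefficient of $\ln\ln T$, which lies between one and three. The second is whether an efficient algorithm can have a smaller overhead against one given scheme, where Theorem 12 does not apply. The third concerns schemes whose coefficients vanish and later reappear, such as periodic ones. Bound (2) applies to them, but Theorem 9 does not.

## Appendix A: Computing the Mixing Update

We use dyadic blocks, in the spirit of Appendix C of Bousquet and Warmuth (2002). Let $Q_t=\sum_{q<t}D_q\in\mathbb R^n$, so that $Q_0=0$, and let
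$$s_\ell(t)=\max\{0,(\lfloor t/2^\ell\rfloor-1)2^\ell\}.$$
The indicator of level $\ell$ in $g(t,q)$ equals one exactly when $q\ge s_\ell(t)$. Since $\sum_\ell g_\ell=(1-\ln2)/2$,
$$\sum_{q<t}g(t,q)D_q=\frac{1-\ln2}2\,Q_t-\sum_{\ell\ge0}g_\ell\,Q_{s_\ell(t)} .$$
Terms with $2^{\ell+1}>t$ vanish, and term $\ell$ changes only when $2^\ell$ divides $t$.

We store $Q_t$, the last sum, and the values of $Q$ at the two most recent multiples of each $2^\ell\le t$. These are $O(\log t)$ vectors. In $T$ trials the terms change at most $\sum_\ell T/2^\ell=2T$ times. The total number of operations, counting exponentials and powers as single operations, is thus $O(nT)$.

## Appendix B: Proof of Theorem 13

Put $\alpha=1/B$ and continue the random sequence $z$ to trial $T+1$. Let $\pi_t=1/2$ if $z_{t+1}\ne z_t$, and $\pi_t=\alpha$ otherwise.

All outcomes are 1. In trial $t$ we choose the experts' predictions so that the posterior has mass $\pi_t$ on expert $z_t$ and the rest on expert 3. Expert 3 always has positive weight, so this is possible unless $v_{t,z_t}=0$. In that case the additional loss can be made infinite, and there is nothing to prove.

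The additional loss in trial $t$ is
$$\ln\frac{\pi_t}{v_{t,z_t}}=\ln\frac{\pi_t}\alpha-\ln w_t,\qquad w_t=\sum_{q<t}\beta_t(q)w_{t,q},$$
where $w_{t,0}=1/(n\alpha)=1/2$ and $w_{t,q}=\mathbf 1[z_q=z_t]\,\pi_q/\alpha$ for $q\ge1$. The terms $\ln(\pi_t/\alpha)$ have total expectation $B\ln(B/2)$. It remains to bound the terms $-\ln w_t$.

Let $o_j=\frac12(1-(1-2\alpha)^j)$ be the probability of an odd number of switches in $j$ steps. For $q\ge1$, conditioning on whether $z_{q+1}=z_q$ gives
$$\mathbb E\,w_{t,q}=(1-\alpha)(1-o_{t-q-1})+\tfrac12o_{t-q-1}\le1-\tfrac12o_{t-q-1}.$$

Let $N=\lceil B/\ln B\rceil$ and $\delta=\alpha N$, and take $B$ large enough that $\delta\le1/2$ and $N\ge6$. For $t>N$, let $G_t$ be the indicator of the event $z_{t-N}=\dots=z_{t-1}\ne z_t$. Then $\mathbb E\,G_t\ge\alpha(1-\delta)$. For $t\le N$, let $G_t=0$. We claim that, for all $q<t$,
$$\mathbb E\Bigl[1-w_{t,q}-\frac N6G_tw_{t,q}\Bigr]\ge0. \tag{10}$$

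If $q\ge t-N$, then $G_tw_{t,q}=0$, and (10) follows from $\mathbb E\,w_{t,q}\le1$. If $1\le q<t-N$, then
$$1-\mathbb E\,w_{t,q}\ge\tfrac14(1-e^{-2\delta})\ge\delta/4 .$$
Also, $\pi_q$ is independent of the switch into trial $t$, so $\mathbb E[G_tw_{t,q}]\le\mathbb E\,\pi_q\le3\alpha/2$. The bounds $\delta/4$ and $3\alpha/2$ hold for $q=0$ as well. Since $\frac N6\cdot\frac{3\alpha}2=\frac\delta4$, this proves (10).

The inequality $-\ln x\ge1-x$, applied to $x=w_t$ when $G_t=0$ and to $x=Nw_t/6$ when $G_t=1$, gives
$$-\ln w_t\ge1-w_t-\frac N6G_tw_t+G_t\ln\frac N6 .$$
Averaging (10) with the weights $\beta_t(q)$ now shows that $\mathbb E[-\ln w_t]\ge\mathbb E[G_t]\ln(N/6)$. The expected additional loss is therefore at least
$$B\ln\frac B2+(T-N)\,\alpha(1-\delta)\ln\frac N6=(2-o(1))B\ln B.\qquad\blacksquare$$
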